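# Age of Information in Reservation Multi-Access Networks with Anonymous Finite-State Users: Limits and Optimal Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the minimum average Age of Information (AAoI) of a large reservation multi-access network depends on the memory of its users. The $N$ users run a common access rule, reserve anonymously in $V$ mini-slots per frame, and keep one of $k$ states between frames. The rule reads neither identities nor time stamps. The access point may remember everything and broadcast anything. Let $c_1=1$ and $c_k=\frac12+\frac1{12(k-1)^2}$ for $k\ge2$. For a fixed arrival probability and $N\to\infty$, we prove that no such protocol has AAoI below $(c_k-o(1))N$, and that a simple rotation achieves $((1+e/V)c_k+o(1))N$. The rotation is asymptotically optimal among protocols with ALOHA-type reservations for every $V$, and among all protocols of the model as $V\to\infty$. In both cases, one bit of memory multiplies the optimum by exactly $7/12$. We then take arrival probability $\lambda/N$ with $\lambda>1$, and let $V\to\infty$ after $N\to\infty$. With one reservation attempt per update, we determine the optimum to within one state. With retransmissions, we determine the exact leading term, of order $k^{-2}$, of the loss caused by finite memory as $k\to\infty$.

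## I. Introduction

A monitoring system is useful only if what it knows is recent. Age of Information (AoI) measures this by the time since the newest received update was generated [2]. When many devices report over one channel, their AoI is largely decided by the access protocol.

Both scheduled and contention-based protocols have been studied from this viewpoint. If users can be addressed individually, round robin is asymptotically optimal at a fixed arrival probability, with average AoI (AAoI) about $N/2$ [3]. For random arrivals, index and threshold policies were developed in [4]. Slotted ALOHA needs no addressing, but its AAoI is about $eN$ [5]. Keeping recently served users silent lowers this to $1.4169N$ with threshold ALOHA [6], to $eN/2$ with age-based thinning [7], and to $0.9641N$ when a mini-slot is added [8]. Age thresholds can even lead to a collision-free schedule [9]. In all these age-aware schemes, each user runs a counter with order $N$ values.

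Reservation protocols move contention into short mini-slots. Wang and Chen [1] analyzed Frame Slotted ALOHA with Reservation and Data slots (FSA-RD) under stochastic arrivals, together with a variant, FSA-RD-One, that gives each update one attempt. They left variable frame lengths, varying reservation probabilities and other contention schemes open.

Their two schemes differ by one bit of memory: an FSA-RD user remembers whether it holds an undelivered update, and an FSA-RD-One user does not. Under heavy load this bit brings almost nothing. Both AAoI expressions in [1] equal $N$ divided by the throughput, up to a term of the order of the frame length. This is twice the age of round robin at the same throughput. We therefore ask what the best use of one bit is and, more generally, how fresh a reservation network can be when each user has $k$ states.

The question is relevant to passive tags, which keep a few flags and use a reservation handshake [10]. Memory in medium access has been studied for throughput and delay [11], and the value of retransmissions for AoI has been studied without feedback [12]. We know of no earlier characterization of the optimal AAoI for a given number of user states.

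### A. Contributions

All results concern the anonymous model of Section II, with $N\to\infty$ at fixed $k$ and $V$. Put

$$c_1=1,\qquad c_k=\frac12+\frac1{12(k-1)^2}\quad(k\ge2).$$

First, for a fixed arrival probability, the optimal AAoI with ALOHA-type reservations is $((1+e/V)c_k+o(1))N$, and no contention scheme in the model can go below $(c_k-o(1))N$ (Theorem 1). The lower bounds allow adaptive frame lengths, adaptive reservation probabilities, and an access point that knows every age. They use no independence approximation.

Second, let the arrival probability be $\lambda/N$ with $\lambda>1$, put $\theta=1-1/\lambda$, and let $V\to\infty$. With one attempt per update, the optimal AAoI divided by $N$ lies between $1/\lambda+\theta^2c_k$ and $1/\lambda+\theta^2c_{k-1}$ for $k\ge2$ (Theorem 2). As $k\to\infty$, retransmissions multiply the loss due to finite memory by exactly $1-1/(2\lambda^2)$ (Theorem 3).

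The main new tool is a sharp inequality for repeated averaging in a sliding window (Lemma 1). Its use and proof rely on two classical devices, Lorenz curves [13] and coalescing random walks [14]. Our thresholds in Section IV play the role of the Lagrange multiplier in index policies [4]. For $k=2$, our protocol is essentially the alternating inventory of RFID tags by their inventoried flag [10]; what is new there is its optimality.

## II. System Model

### A. System Description

There are $N$ users and one access point (AP). At the start of each slot, each user independently generates an update with probability $\rho$. A frame consists of one reservation slot, divided into $V$ mini-slots, followed by between $0$ and $V$ data slots, as chosen by the AP. An update becomes available in the frame after its generation, and each user buffers its newest available update. A data slot delivers an update if exactly one user transmits in it.

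The *flag* of a user in a frame equals 1 if it generated an update in the previous frame. A **$k$-state protocol** satisfies the following conditions.

1. Apart from its buffered update, a user carries only a register with $k$ values from one frame to the next.
2. All users follow the same rule. A user's transmissions and next register value depend only on its register, its flag, fresh private randomness, and the AP's messages in the current frame. The rule does not read the user's identity or the buffered update, including its time stamp.
3. The AP has unlimited memory. It may broadcast any message, at no cost, before a frame and after any slot. It observes the number of transmitters in each mini-slot and data slot, and the identity and time stamp of each delivered update. Reservation packets carry no identity.

A protocol is **one-attempt** if users transmit only when their flag is 1. FSA-RD-One is a one-attempt protocol with $k=1$, and FSA-RD has $k=2$.

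For a frame boundary $\sigma$, let $\mathcal F_\sigma$ be the history before $\sigma$, excluding the arrivals of the frame just ended. Those arrivals have not yet affected the protocol, so they remain i.i.d. given $\mathcal F_\sigma$.

A sequence of protocols indexed by $N$ is **ALOHA-type** if two conditions hold in every frame. The deliveries are at most as many as the collision-free mini-slots. Also, given $\mathcal F_\sigma$ and the AP's opening message, each user reserves with probability at most $\epsilon_N$, where $\epsilon_N\to0$.

### B. The Evolution of AoI

Let $\delta_u(s)$ be $s$ minus the generation slot of the newest update of user $u$ delivered before slot $s$. Initially, the AP and each user hold an update generated at time 0. The AAoI is

$$\bar\Delta=\limsup_{S\to\infty}\frac1{NS}\sum_{s=1}^S\sum_{u=1}^N\mathbb E\,\delta_u(s).$$

Given $\ell$ proportional to $N$, let $\sigma_t$ be the first frame boundary at or after $t\ell$. We call $[\sigma_t,\sigma_{t+1})$ *block* $t$ and denote its number of deliveries by $D_t$. Its length differs from $\ell$ by at most $V+1$. The first few blocks do not affect time averages and are ignored.

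For numbers $x_u$ assigned at a frame boundary, $\bar x_u$ denotes their average over the users whose register equals that of $u$.

## III. Minimum AAoI with a Fixed Arrival Probability

**Theorem 1.** *Fix $k\ge1$, $V\ge1$ and $\rho\in(0,1]$, and let $N\to\infty$.*

*(a) Every sequence of $k$-state protocols has $\liminf\bar\Delta/N\ge c_k$. Every ALOHA-type sequence has $\liminf\bar\Delta/N\ge(1+e/V)c_k$.*

*(b) Some ALOHA-type sequence of one-attempt $k$-state protocols has $\bar\Delta/N\to(1+e/V)c_k$.*

### A. The Rotation Protocol

*Proof of Theorem 1(b).* Put $C_V=V/(V+e)$ and first let $k\ge2$. The users form $k-1$ groups whose sizes differ by at most one. Each group occupies one state, and one state is empty. The AP can create the groups from a common initial state by assigning states to users as they are first served.

The groups are served cyclically, one per *phase*. In a phase, the AP announces the state of the current group and the state that was empty when the phase began. When $r$ members remain, each reserves in a uniformly chosen mini-slot with probability

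$$\pi_r=\min\{V/r,\,N^{-1/2}\}.$$

To arrange this, a flagged member reserves with probability $\pi_r/p$, where $p\ge\rho$ is the flag probability, known to the AP. Every collision-free mini-slot receives a data slot, and there are no other data slots. A served user moves to the second announced state.

While $r\ge V\sqrt N$, the number $X$ of deliveries in a frame has mean $V(1-1/r)^{r-1}=V/e+O(N^{-1/2})$. The frame lasts $1+X$ slots, and $X-C_V(1+X)$ has mean $O(N^{-1/2})$. This part of the phase takes $O(N)$ frames in $L^2$. By Doob's inequality, the number of deliveries stays within $O(\sqrt N)$ of $C_V$ times the elapsed time, in $L^2$.

Once $r<V\sqrt N$, each remaining user succeeds in a frame with probability at least a constant times $N^{-1/2}$. The rest of the phase therefore takes $O(\sqrt N\log N)$ slots in $L^2$.

Phases are independent, and a user's rank in its phase is uniform. For a user in a group of size $m$, the time between deliveries is thus

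$$Y=(N+i'-i)/C_V+o(N)\quad\text{in }L^2,$$

where $i,i'$ are independent and uniform on $\{1,\dots,m\}$. Delivered updates are $O(V)$ slots old. The user's average age is therefore

$$\frac{\mathbb EY^2}{2\mathbb EY}+O(V)=\frac{N^2+m^2/6}{2NC_V}+o(N)=\frac{c_kN}{C_V}+o(N).$$

For $k=1$, let every user reserve with probability $V/N$ in every frame. Frames are then i.i.d., and $Y/N$ converges, with its first two moments, to an exponential variable of mean $1/C_V$. ∎

### B. The Lower Bound

We track the total age of the youngest users that the registers can single out. This quantity is piecewise linear in the number of users selected, with at most $k$ pieces. The next lemma gives the exact cost of that restriction.

**Lemma 1.** *Let $n\ge2$ and $T\ge1$ be integers. Let $L_0,\dots,L_T:[0,n]\to[0,\infty)$, where each $L_t$ with $t\ge1$ is continuous and piecewise linear with at most $k$ pieces. Suppose that $\eta_t\ge0$ and*

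$$L_t(p)\ge L_{t-1}(p-1)+p-1-\eta_t\qquad(1\le p\le n,\ 1\le t\le T).\tag{1}$$

*Then, with an absolute implied constant,*

$$\frac1T\sum_{t=1}^TL_t(n)\ge c_kn^2-O(n+n^3/T)-\sum_{t=1}^T\eta_t.$$

*Proof.* See Appendix A. ∎

The AP knows every age, but it cannot use this knowledge to select old users from within a state.

**Lemma 2.** *Let $x_u\in[0,H]$ be $\mathcal F_{\sigma_t}$-measurable. Let $\xi_u$ be either*

*(i) the indicator that $u$ has no delivery in block $t$ and has a given register value at $\sigma_{t+1}$, or*

*(ii) the number of updates generated by $u$ in block $t$ whose successor arrives no later than the first delivery of $u$ after $\sigma_t$.*

*Then*

$$\mathbb E\Big|\sum_u\xi_u(x_u-\bar x_u)\Big|\le H\Big(1+\sqrt{k(1+\ln N)}\Big)\Big(\mathbb E\sum_u\xi_u^2\Big)^{1/2}.$$

*Proof.* See Appendix B. ∎

Let $C=1$ in general and $C=C_V$ for ALOHA-type sequences. Uniformly in $t$,

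$$\mathbb E(D_t-C\ell)^+=o(N).\tag{2}$$

This is immediate for $C=1$. In the ALOHA-type case, users reserve independently given the past and the opening message. A mini-slot with mean load $\mu$ is then collision-free with probability at most $\mu e^{-\mu+\epsilon_N}\le e^{\epsilon_N-1}$. If a frame has $X$ such mini-slots, its deliveries minus $C$ times its length are at most $(1-C)X-C$. This bounded variable has conditional mean at most $C(e^{\epsilon_N}-1)$. The martingale variance bound over the $O(N)$ frames of a block gives (2).

Fix $\phi\in(0,1]$ and an integer $n\ge2$, and put

$$q=\phi N/n,\qquad \ell=q/C,\qquad T=\lceil n^{3/2}\rceil.$$

Let $y_u(t)$ be the number of consecutive blocks $t-1,t-2,\dots$ without a delivery from $u$, capped at the residue of $t$ modulo $T$ in $\{1,\dots,T\}$. Define the Lorenz curve

$$L_t(p)=\frac1q\min\Big\{\sum_uw_u\bar y_u(t):\ w\in[0,1]^N,\ \sum_uw_u=pq\Big\},\qquad 0\le p\le n.$$

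It is convex, has at most $k$ linear pieces, and has slopes in $[0,T]$.

**Lemma 3.** *As $N\to\infty$, the long-run average of $\mathbb EL_t(n)$ is at least $c_kn^2-O(n^{3/2})-o(1)$.*

*Proof.* Consider the indices $jT+1,\dots,jT+T$. For this calculation, replace $y_u(jT)$ and $L_{jT}$ by zero.

Choose minimizing weights for $L_t(p)$ that take a constant value $\omega_i$ on each state $i$. Let $Z_i$ be the set of users that are in state $i$ at $\sigma_t$ and had no delivery in block $t-1$. Then

$$qL_t(p)=\sum_i\omega_i\sum_{u\in Z_i}\big(y_u(t-1)+1\big).$$

The weights in this sum total at least $pq-D_{t-1}$. Replacing $y_u(t-1)$ by $\bar y_u(t-1)$ therefore gives (1) with

$$q\eta_t=\sum_i\Big|\sum_{u\in Z_i}\big(y_u(t-1)-\bar y_u(t-1)\big)\Big|+(T+1)(D_{t-1}-q)^+.$$

By Lemma 2(i) and (2), $\mathbb E\eta_t\to0$ uniformly in $t$. Now apply Lemma 1. ∎

*Proof of Theorem 1(a).* Take $\phi=1$. A user without a delivery in block $t$ has age at least $\ell y_u(t)-V-1$ throughout that block. Since $\sum_uy_u(t)=qL_t(n)$, every slot $s$ of the block satisfies

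$$\sum_u\delta_u(s)\ge\ell qL_t(n)-\ell TD_t-N(V+1).$$

Here $\ell q=N^2/(Cn^2)$. Lemma 3 and (2) give $\liminf\bar\Delta/N\ge(c_k-O(n^{-1/2}))/C$. Let $n\to\infty$. ∎

*Remark.* A time-homogeneous continuous-time timer with $k$ phases has squared coefficient of variation at least $1/k$ [15]. The smaller order $k^{-2}$ in Theorem 1 is made possible by the AP's broadcasts. That external driving can improve a stochastic clock is also known in physics [16].

## IV. Minimum AAoI with Sporadic Arrivals

We now take $\rho=\lambda/N$, so that the wait for an arrival is comparable to the wait for the channel. Define

$$A_k(\lambda)=\lim_{V\to\infty}\limsup_{N\to\infty}\frac1N\inf\bar\Delta,$$

where the infimum is over $k$-state protocols. The limit exists by monotonicity in $V$. Define $A_k^o(\lambda)$ in the same way for one-attempt protocols. The lower bounds below hold for every fixed $V$, and with $\liminf_N$.

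**Theorem 2.** *For $\lambda>1$, $\theta=1-1/\lambda$ and $k\ge2$,*

$$\frac1\lambda+\theta^2c_k\le A_k^o(\lambda)\le\frac1\lambda+\theta^2c_{k-1}.$$

**Theorem 3.** *For fixed $\lambda>1$ and $\theta=1-1/\lambda$, as $k\to\infty$,*

$$A_k(\lambda)=\frac1\lambda+\frac{\theta^2}2+\Big(1-\frac1{2\lambda^2}+o(1)\Big)\frac{\theta^2}{12k^2}.$$

### A. Two Reductions

For a delivery in slot $d$, let $g(d)\le d$ be the slot of the sender's latest arrival. Let $h_u(s)\le\delta_u(s)$ be the age that would result if each delivery carried that update.

Call an update *used* if its user makes a delivery in or after its generation slot and before the slot of the next arrival. Otherwise call it *wasted*. Let $B(s)$ count the used updates generated in slot $s$.

At each $\sigma_t$, choose $\mathcal F_{\sigma_t}$-measurable numbers $x_u\le h_u(\sigma_t)$, and $\mathcal F_{\sigma_t}$-measurable thresholds $a(s)$ for the slots of block $t$. All must lie in $[0,KN]$ for a constant $K$. In block $t$, put

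$$\hat h_u(s)=\begin{cases}\bar x_u+s-\sigma_t,&\text{if $u$ has no delivery in }[\sigma_t,s),\\ h_u(s),&\text{otherwise.}\end{cases}$$

**Lemma 4.** *Let $\langle\cdot\rangle$ denote the lower limit of the expected average over slots. Then*

$$N\bar\Delta\ge\frac N\rho+\Big\langle Na(s)-\sum_u\big(a(s)-\hat h_u(s)\big)^+-\frac{a(s)B(s)}\rho\Big\rangle-o(N^2).\tag{3}$$

*Proof.* See Appendix C. ∎

For upper bounds, it suffices to design a rule for one user. A *fluid rule* is a $k$-state continuous-time Markov process driven by Poisson arrivals of rate $\lambda$ and by private randomness. Its transition mechanism is periodic in time, and it is in periodic steady state. Some transitions, possibly self-transitions, transmit the latest arrival. The rule is *feasible* if the expected number of transmissions in every interval is at most the length of the interval.

**Lemma 5.** *If a feasible $k$-state fluid rule has average age $A$, then $A_k(\lambda)\le A$. If it transmits only at arrival instants, then $A_k^o(\lambda)\le A$.*

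*Proof.* See Appendix D. ∎

For $\lambda\le1$, transmitting every arrival is feasible. Since $\bar\Delta\ge1/\rho$ always holds, $A_k(\lambda)=A_k^o(\lambda)=1/\lambda$ in that case.

### B. One Reservation Attempt per Update

*Proof of Theorem 2, lower bound.* Use the blocks of Lemma 3 with $\phi=\theta$ and $C=1$, so that $q=\ell=\theta N/n$. Take $x_u=(\ell y_u(t)-V-1)^+$. Throughout block $t$, let $a$ be $\ell$ times the left derivative of $L_t$ at $n$. Then $a\le T\ell$ and

$$\sum_u\big(a-\ell\bar y_u(t)\big)^+=a\theta N-\ell^2L_t(n).$$

Consequently,

$$\sum_u\big(a-\hat h_u(s)\big)^+\le a\theta N-\ell^2L_t(n)+aD_t+O(N).$$

In a one-attempt protocol, a used update is followed by a delivery within two frames, and distinct used updates give distinct deliveries. The block average of $B(s)$ is therefore at most $1+O(1/N)$.

Since $N-\theta N=1/\rho$, the block average of the bracket in (3) is at least $\ell^2(L_t(n)-T)-o(N^2)$. Lemma 3 gives

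$$\liminf\bar\Delta/N\ge1/\lambda+\theta^2c_k-O(n^{-1/2}).$$

Let $n\to\infty$.

*Upper bound.* Divide fluid time into periods of length $b$, and fix an integer $j\ge1$. An awake user is *triggered* by its next arrival. If this happens in period $i$, the user transmits and enters sleep state $i\bmod(j+1)$. It wakes in period $i+j$ at an independent offset $U'$, uniform on $[0,b]$. The offset is produced by a time-dependent hazard and need not be stored. The rule has $j+2$ states.

Let $U$ be the offset of the previous trigger and let $E$ be exponential with rate $\lambda$. The time between triggers is

$$Y=jb-U+U'+E,\tag{4}$$

with independent terms. The next trigger has offset $(U'+E)\bmod b$, so successive offsets are i.i.d. In steady state, the mean numbers of triggers and of wake-ups per period both equal $b/\mathbb EY$.

For $k\ge3$, take $j=k-2$ and $b=\theta/j$. Then $U$ is uniform and $\mathbb EY=1$, so transmissions have constant intensity 1. The average age is

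$$\frac{\mathbb EY^2}2=\frac12\Big(1+\frac1{\lambda^2}+\frac{b^2}6\Big)=\frac1\lambda+\theta^2c_{k-1}.$$

For $k=2$, use an exponential sleep time of mean $\theta$. The average age is $(1+\lambda^{-2}+\theta^2)/2=1/\lambda+\theta^2$. Lemma 5 completes the proof. ∎

### C. The Value of Retransmissions

Retransmissions let users wake at more regular times, because a short queue can absorb the resulting bursts. The time spent in that queue adds to the age. Theorem 3 gives the best balance between these effects.

*Proof of Theorem 3, lower bound.* Measure times and ages in units of $N$ slots. We omit terms of order $1/N$, which vanish at fixed $k$ and $V$. Fix $0<\varepsilon<\theta/2$ and put

$$v=\lambda(1-2\varepsilon)>1,\qquad\alpha=1-1/v.$$

For a delivery at time $d$, let $w(d)=\min\{d-g(d),\varepsilon\}$. Put $W(z,s)=N^{-1}\sum_{d\in[z,s)}w(d)$, which is zero if $z\ge s$. Deliveries occupy distinct slots, so for $z\le s_1\le s_2\le z+2\theta$,

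$$\frac1N\sum_{d\in[s_1,s_2)}(g(d)-z)^+\le\frac{(s_2-z)^2-(s_1-z)^2}2-W\big(\max\{s_1,z+\varepsilon\},s_2\big).\tag{5}$$

Use blocks of length $\theta$, and consider the block starting at $\tau$. Take $x_u=\min\{h_u(\tau),\theta\}$. For the at most $V$ users served in the frame just ended, take $x_u=0$ instead, so that $x$ is $\mathcal F_\tau$-measurable. For $z\in[\tau-\theta,\tau]$, define

$$\Phi(z)=\frac1N\sum_u(\tau-z-\bar x_u)^+,\qquad\Gamma(z)=\frac{(\tau-z)^2}2-\Phi(z).$$

Jensen's inequality gives $\Phi(z)\le N^{-1}\sum_{d<\tau}(g(d)-z)^+$. By (5),

$$\Gamma(z)\ge W(z+\varepsilon,\tau).\tag{6}$$

Write $a(s)=s-z(s)$, with $z(s)\in[\tau-\theta,\tau]$ to be chosen, and let $G(s)=N^{-1}\sum_u(a(s)-\hat h_u(s))^+$. Users not served since $\tau$ contribute at most $\Phi(z(s))$ to $G(s)$. Applying (5) to the others gives

$$G(s)\le\frac{a(s)^2}2-\Gamma(z(s))-W\big(\max\{\tau,z(s)+\varepsilon\},s\big).\tag{7}$$

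The function $\Phi$ has at most $k+1$ linear pieces. Subdivide them into at most $m=k+1+\theta/\varepsilon$ intervals of length at most $\varepsilon$. For such an interval $[z_1,z_2]$ of length $x$, define $z(s)$ on $[z_1+\theta,z_2+\theta]$ as follows. It rests at $z_1$ for time $\alpha x/2$, moves to $z_2$ at speed $v$, and rests there for time $\alpha x/2$.

Let $s$ be uniform on this time interval. Then $a(s)-\theta$ is uniform on $[-\alpha x/2,\alpha x/2]$. Also, $z(s)$ has mean $(z_1+z_2)/2$ and variance $(1+2\alpha)x^2/12$. On $[z_1,z_2]$, the function $\Gamma$ is quadratic with leading coefficient $1/2$. Hence the average of $\Gamma(z(s))$ is its midpoint value plus $(1+2\alpha)x^2/24$.

Both $z(s)$ and the midpoint are at most $s-\theta+\varepsilon$. By (6), (7) and $1+2\alpha-\alpha^2=2-v^{-2}$, the average of

$$a(s)-G(s)-W(s-\theta+2\varepsilon,s)$$

over this time interval is at least $\theta-\theta^2/2+(2-v^{-2})x^2/24$. Over the whole block, the length-weighted mean of $x^2$ is at least $\theta^2/m^2$, by convexity.

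It remains to bound the last term of (3). Across all blocks, $a$ decreases at rate at most $v-1$, and its oscillation is at most $\alpha\varepsilon\le(v-1)\varepsilon$. Hence

$$a(g(d))\le a(d)+(v-1)w(d).$$

Deliveries occupy distinct slots and $a$ has mean $\theta$, so the terms $a(d)$ cost at most $\theta/\lambda$ per unit time. Each delivery costs a further $(v-1)w(d)/(\lambda N)$. It also contributes $(\theta-2\varepsilon)w(d)/N$ to $\int W(s-\theta+2\varepsilon,s)\,ds$. These two amounts are equal by the choice of $v$, so they cancel. Lemma 4 now yields

$$\liminf_N\frac{\bar\Delta}N\ge\frac1\lambda+\frac{\theta^2}2+\frac{(2-v^{-2})\theta^2}{24(k+1+\theta/\varepsilon)^2}.$$

Take $\varepsilon=k^{-1/2}$.

*Upper bound.* Start from the rule in (4), with $j=k-6$. Clip the uniform offset $U'$ to $[x_0,b-x_0]$, where $x_0=b/(2\lambda)$. Then

$$\mathbb EU'=b/2,\qquad\operatorname{Var}U'=\theta^2(3-2\theta)b^2/12.$$

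The density of $U$ is within a factor $e^{\lambda b}$ of uniform. Thus $\mathbb EU=b/2+O(b^2)$ and $\operatorname{Var}U=b^2/12+O(b^3)$. By continuity, for large $j$ we can choose $b\sim\theta/j$ with $\mathbb EY=1$.

The cumulative wake-up intensity is now $t+\psi(t)$. Here $\psi$ is $b$-periodic, equals $-t$ on $[-x_0,x_0)$, and vanishes on the rest of a period. Let $P(t)$ be the probability of being awake and $r=\lambda P$ the trigger intensity. Then

$$dP=d\psi+(1-r)\,dt.$$

The function $r$ has mean 1 and $P$ oscillates by at most $b$, so $r=1+O(b)$. Substituting this back gives $r=1+\lambda\psi+O(b^2)$.

Let $Q$ be the periodic antiderivative of $r-1$ with minimum zero. For $|t|\le b/2$,

$$Q(t)=\frac\lambda2(x_0^2-t^2)^++O(b^3).$$

Its mean is $b^2/(12\lambda^2)+O(b^3)$.

To make the rule feasible, we defer some transmissions without changing the sleep cycle. Call a trigger *recent* if the user woke in the current or previous period. Recent triggers have intensity $r_1\ge\lambda be^{-2\lambda b}$. For small $b$ this exceeds $r-1$, since $r-1\le b/2+O(b^2)$.

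When $r>1$, defer each recent trigger with probability $(r-1)/r_1$. When $r<1$, let deferred users transmit with hazard $(1-r)/Q$. The probability of being deferred is then $Q(t)$, and the transmission intensity is exactly 1. Every deferral ends by the next zero of $Q$, and so lasts at most $b$.

This rule uses $j+1$ sleep states, two extra copies for deferred users, and three awake states, which is $k$ in total. The cycle ending in a recent trigger lasts at most $(j+2)b=\theta+O(b)$. This bounds the extra age while that trigger is deferred. The average age is therefore at most

$$\frac{1+\lambda^{-2}+\operatorname{Var}U+\operatorname{Var}U'}2+\frac{\theta b^2}{12\lambda^2}+O(b^3)=\frac1\lambda+\frac{\theta^2}2+\frac{(2-\lambda^{-2})b^2}{24}+O(b^3).$$

Since $b\sim\theta/k$, Lemma 5 completes the proof. ∎

## V. Numerical Results

The table evaluates the limit $(1+e/V)c_k$ of Theorem 1. For reference, it also lists the optimized value of $\bar\Delta/N$ reported for FSA-RD in [1] at $N=50$ and $\rho=0.04$. That column concerns a finite network, while the others are limits.

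| $V$ | FSA-RD [1] | $k=1$ | $k=2$ | $k=4$ | $k\to\infty$ |
|---|---|---|---|---|---|
| 4 | 2.32 | 1.680 | 0.980 | 0.855 | 0.840 |
| 6 | 1.86 | 1.453 | 0.848 | 0.740 | 0.727 |
| 8 | 1.68 | 1.340 | 0.782 | 0.682 | 0.670 |

The first bit provides five sixths of the reduction from $k=1$ to $k\to\infty$. Two bits come within 2% of the limit.

For sporadic arrivals with $\lambda=2$, Theorem 2 places the two-bit, one-attempt optimum between 0.627 and 0.631. Its limit as $k\to\infty$ is 0.625.

## VI. Conclusions

For anonymous users with $k$ states and a fixed arrival probability, we found the exact large-network AAoI of ALOHA-type reservation access. The same rotation is optimal among all protocols of the model as the number of mini-slots grows. For sporadic arrivals and many mini-slots, we located the one-attempt optimum to within one state and found the asymptotic value of retransmissions.

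Two gaps remain. At fixed $V$, schemes that are not ALOHA-type may recover part of the factor $1+e/V$. At finite $\lambda>1$, we have not determined the exact optimum for each individual $k$.

## Appendix A: Proof of Lemma 1

**Step 1: Reduction to averaging.** Partition the window $(t-n,t]$ at the points $t-p$, where $p$ ranges over the breakpoints of $L_t$. This gives a partition $\mathcal P_t$ into at most $k$ cells of the form $(z_1,z_2]$.

Let $\beta_0(z)=z$. Obtain $\beta_t$ by averaging $\beta_{t-1}$ over each cell of $\mathcal P_t$ and leaving it unchanged elsewhere. Each $\beta_t$ is nondecreasing, so

$$\Lambda_t(p)=\int_{t-p}^t(t-\beta_t(z))\,dz$$

is convex and nondecreasing on $[0,n]$. For $t\ge1$, it interpolates linearly, at $0$, $n$ and the breakpoints of $L_t$, the function equal to $p^2/2$ for $p\le1$ and to $\Lambda_{t-1}(p-1)+p-\frac12$ for $p\ge1$.

Put $e_t=\frac12+\frac n2(1-\frac1n)^t$. By induction,

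$$L_t(p)\ge\Lambda_t(p)-e_tp-\sum_{i\le t}\eta_i.$$

It suffices to check this at the interpolation points. For $p\le1$ it follows from $L_t\ge0$. For $p\ge1$ it follows from (1) and $\frac12+e_{t-1}(p-1)\le e_tp$.

Since $\sum_tne_t\le(Tn+n^3)/2$, it remains to prove

$$\frac1T\sum_{t=1}^T\Lambda_t(n)\ge c_kn^2-O(n+n^3/T).\tag{8}$$

Convexity gives $\Lambda_t(n)\le(1-\frac1n)\Lambda_{t-1}(n)+n-\frac12$, and hence $\Lambda_t\le n^2$. For $k=1$ this recursion is an equality when $t\ge2$, which proves (8). Assume from now on that $k\ge2$.

Let $J=(1-n,T]$ and $\Psi(z)=\int_z^T(y-\beta_T(y))\,dy$. Averaging after time $t$ takes place to the right of $t-n$, so

$$\Psi(t-n)=\Lambda_t(n)-n^2/2.$$

Also, $\Psi$ vanishes at both ends of $J$, is at most $n^2$ on $[T-n,T]$, and becomes convex on adding $z^2/2$. The trapezoid inequality gives

$$\sum_{t=1}^T\Big(\Lambda_t(n)-\frac{n^2}2\Big)\ge\int_J\Psi-\frac{|J|}{12}-n^3.\tag{9}$$

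**Step 2: Random clusters.** For every $t$ and $I\in\mathcal P_t$, draw $U_{t,I}$ independently and uniformly from $I$. Let $f_t$ map each cell $I$ to $U_{t,I}$ and fix all other points. Put $F_t=f_t\circ\dots\circ f_1$, with $F_0$ the identity, and put $F=F_T$. These maps are nondecreasing and preserve Lebesgue measure on average:

$$\mathbb E|F_t^{-1}(A)|=|A|\quad\text{for every Borel set }A.\tag{10}$$

The level sets of $F$ in $J$ are finitely many intervals, which we call *clusters*. Let their lengths be $x_1,\dots,x_R$, and let $\mu(z)$ be the midpoint of the cluster containing $z$.

Let $F'$ be an independent copy of $F$. The pairs $(F'_t(y),F_t(z))$ and $(F_t(y),F_t(z))$ evolve with the same law until their two points first lie in a common cell. Until then, their order is preserved. From then on, the second pair coincides, while the first is exchangeable and almost surely distinct. Hence

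$$\Pr\{F'(y)<F(z)\}=\Pr\{F(y)<F(z)\}+\tfrac12\Pr\{F(y)=F(z)\}.$$

Integrating over $y\in J$ and applying (10) to $F'$ gives $\mathbb EF(z)=\mathbb E\mu(z)$.

Cell averaging is self-adjoint, so $\int_Jy\beta_T(y)\,dy=\int_Jz\,\mathbb EF(z)\,dz$. Integration by parts now yields

$$\int_J\Psi=\int_Jz\big(z-\mathbb E\mu(z)\big)\,dz=\frac1{12}\mathbb E\sum_{i=1}^Rx_i^3.\tag{11}$$

**Step 3: Counting clusters.** Call an interior point $s$ of $J$ a *cut* if $F(s)\ne F(s+)$. At most $k-1$ cuts lie below 1. For $t\ge2$, a cut in $[t-1,t)$ must be $t-1$ or a cell boundary of $\mathcal P_t$.

For each such candidate $s$, we construct a random interval $H_s\subseteq J$ with right endpoint $s$ and three properties:

- $\mathbb E|H_s|\ge n-1$.
- $H_s$ is independent of the event that $s$ is a cut.
- If $s$ is a cut, then $H_s$ meets at most $k-1$ clusters.

If $s>t-1$, take $H_s=F_{t-1}^{-1}((t-n,s])$. This set depends only on draws before time $t$, whereas the cut event depends only on draws from time $t$ on. The interval $(t-n,s]$ consists of at most $k-1$ cells.

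If $s=t-1$, let $I$ be the rightmost cell of $\mathcal P_{t-1}$. The cut event depends only on $U_{t-1,I}$ and on draws from time $t$ on. There are two cases.

Suppose $I\subseteq(t-n,t-1]$. Take $H_s=F_{t-1}^{-1}((t-n,t-1])$, which does not depend on $U_{t-1,I}$. The largest point of $F_{t-1}(H_s)$ is $U_{t-1,I}$. If $s$ is a cut, this point lies strictly to the left of the cell of $\mathcal P_t$ containing $s+$. Thus $F_{t-1}(H_s)$ meets at most $k-1$ cells.

Otherwise $|I|>n-1$. Take $H_s=F_{t-2}^{-1}(I)$, which depends only on earlier draws and lies in a single cluster.

In all cases, the bound on the mean length follows from (10). By the third property, each point of $J$ belongs to $H_s$ for at most $k-1$ cuts $s$. Therefore

$$(n-1)\sum_s\Pr\{s\text{ is a cut}\}\le\mathbb E\sum_{s\text{ a cut}}|H_s|\le(k-1)|J|,$$

where both sums run over candidates $s\ge1$. With $b=(n-1)/(k-1)$, we obtain $\mathbb ER\le k+|J|/b$.

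**Step 4: Conclusion.** We have $\sum_ix_i^3\ge|J|^3/R^2$. By (11) and Jensen's inequality,

$$\int_J\Psi\ge\frac{|J|^3}{12(k+|J|/b)^2}\ge\frac{|J|b^2}{12}-\frac{kb^3}6.$$

Since $|J|=T+n-1$ and $kb^3\le2n^3$, substitution in (9) proves (8). ∎

## Appendix B: Proof of Lemma 2

Condition on $\mathcal F_{\sigma_t}$. Each user has an i.i.d. *tape*, consisting of its future private randomness and its arrivals from the frame just ended onward.

We may generate the future as follows. For each state, create as many anonymous tapes as that state has users, and match tapes to users by an independent uniform bijection. By the model assumptions, the identity attached to a tape has no effect before that tape's first delivery. We can therefore draw the identity at that moment, uniformly among the unmatched users of its state.

In case (i), match all remaining tapes at $\sigma_{t+1}$. In case (ii), do so once every tape has had an arrival after block $t$. In both cases, the value $\xi$ of a tape is determined by the tapes, the AP's randomness and the earlier draws before its own identity is drawn.

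At draw $i$, let $\xi_{(i)}$, $x_{(i)}$ and $\bar x_{(i)}$ be the associated values. Let $m_i$ be the mean of $x$ over the unmatched users of the same state just before the draw. Then

$$\sum_u\xi_u(x_u-\bar x_u)=\sum_i\xi_{(i)}(x_{(i)}-m_i)+\sum_i\xi_{(i)}(m_i-\bar x_{(i)}).$$

The first sum is a martingale with second moment at most $H^2\mathbb E\sum_u\xi_u^2$.

When a state has $r$ unmatched users, they form a uniform subset of that state, so their mean has variance at most $H^2/r$. Hence $\mathbb E\sum_i(m_i-\bar x_{(i)})^2\le kH^2(1+\ln N)$. The Cauchy–Schwarz inequality bounds the second sum and proves the lemma. ∎

## Appendix C: Proof of Lemma 4

Let $\gamma_u(s)$ be the last arrival slot of $u$ before $s$, and write

$$h_u(s)=s-\gamma_u(s)+\kappa_u(s).$$

The long-run mean of $s-\gamma_u(s)$ is $1/\rho$. For consecutive arrivals $g<g'$ of $u$, we have $\kappa_u(g')=h_u(g)$ if the update at $g$ is wasted, and $\kappa_u(g')=0$ if it is used. The arrival in slot $s$ is independent of $\kappa_u(s)$. Therefore

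$$\rho\,\mathbb E\sum_{s\le S}\sum_u\kappa_u(s)=\mathbb E\sum_{\text{wasted},\ g'\le S}h_u(g).\tag{12}$$

Consider a wasted update generated in block $t$. If its user has no delivery in $[\sigma_t,g)$, lower its term to $x_u+g-\sigma_t$. Otherwise cap the term at $KN$. All terms are now $O(N)$, so effects at the horizon $S$ vanish in the time average.

In the terms of the first kind, replace $x_u$ by $\bar x_u$. Their number for user $u$ is the variable $\xi_u$ of Lemma 2(ii). It is at most the number of arrivals of $u$ in the block, so $\mathbb E\sum_u\xi_u^2=O(N)$. The expected error is thus $O(N^{3/2}\sqrt{\log N})$ per block. After division by $\rho$ and by the block length, this is $o(N^2)$.

Each resulting term is at least $a(g)-(a(g)-\hat h_u(g))^+$. Their sum is therefore at least

$$\sum_{\text{all updates}}\big[a(g)-(a(g)-\hat h_u(g))^+\big]-\sum_{\text{used}}a(g).$$

Both $a(s)$ and $\hat h_u(s)$ are independent of the arrivals in slot $s$. Taking expectations and dividing (12) by $\rho S$ gives (3). ∎

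## Appendix D: Proof of Lemma 5

Fix $\zeta\in(0,1)$, a large frame length $M$, and $V\ge M$. Let one slot represent $(1-\zeta)/N$ units of fluid time. Draw the initial registers independently from the steady state. The AP announces the time in each frame.

At the start of a frame, each user simulates the fluid rule over the previous frame. The probability of a fluid arrival in that frame is at most the probability of a flag. The user can therefore sample the Poisson arrivals with the correct law so that they occur only when its flag is 1. The simulated processes are independent copies of the fluid rule, and they ignore all channel outcomes.

If its simulation transmitted, the user makes a *main* reservation in a uniform mini-slot among $2,\dots,V$. In addition, flagged users reserve in mini-slot 1 using fresh randomness, with overall probability $1/N$ per user and frame. The first $M-1$ collision-free mini-slots receive data slots.

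Mini-slot 1 delivers a fresh update of a given user with probability at least $1/(eN)$, independently across frames. Hence $\mathbb E\delta_u(s)^2=O(M^2N^2)$ uniformly in $s$.

Consider the last main reservation of $u$ in a frame completed before $s$. This frame is determined by the fluid path of $u$. The number of other main reservations in it is binomial with mean at most $(1-\zeta)M$. By a union bound for collisions and a Chernoff bound for overflow, the reservation fails with probability at most

$$\eta=\frac M{V-1}+e^{-c_\zeta M},\qquad c_\zeta>0.$$

If it succeeds, or if no such reservation exists, then $\delta_u(s)$ is at most $O(M)$ plus $N/(1-\zeta)$ times the fluid age at the start of the last completed frame. The fluid age grows at rate at most 1, so its expected average over these sampling times is at most $A+o(1)$.

Applying the Cauchy–Schwarz inequality on the failure event gives

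$$\limsup_N\frac{\bar\Delta}N\le\frac A{1-\zeta}+O(M\sqrt\eta).$$

Let $V\to\infty$, then $M\to\infty$, then $\zeta\to0$. If the fluid rule transmits only at arrivals, only flagged users transmit, so the protocol is one-attempt. ∎

## References

[1] Q. Wang and H. Chen, "Age of information in reservation multi-access networks with stochastic arrivals: Analysis and optimization," arXiv:2305.15128, 2023.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] Z. Jiang, B. Krishnamachari, X. Zheng, S. Zhou, and Z. Niu, "Timely status update in massive IoT systems: Decentralized scheduling for wireless uplinks," arXiv:1801.03975, 2018.

[4] Y.-P. Hsu, "Age of information: Whittle index for scheduling stochastic arrivals," arXiv:1801.03422, 2018.

[5] R. D. Yates and S. K. Kaul, "Status updates over unreliable multiaccess channels," in *Proc. IEEE ISIT*, 2017.

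[6] O. T. Yavascan and E. Uysal, "Analysis of slotted ALOHA with an age threshold," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021.

[7] X. Chen, K. Gatsis, H. Hassani, and S. Saeedi Bidokhti, "Age of information in random access channels," *IEEE Trans. Inf. Theory*, vol. 68, no. 10, 2022.

[8] M. Ahmetoglu, O. T. Yavascan, and E. Uysal, "MiSTA: An age-optimized slotted ALOHA protocol," *IEEE Internet Things J.*, vol. 9, no. 17, 2022.

[9] J. Tan and F. Liu, "AFRA: Age-threshold frame-based random access for timely communication in multi-agent systems," arXiv:2610.32785, 2026.

[10] GS1 EPCglobal, *EPC Radio-Frequency Identity Protocols: Generation-2 UHF RFID* (see also ISO/IEC 18000-63).

[11] J. Park and M. van der Schaar, "Medium access control protocols with memory," *IEEE/ACM Trans. Netw.*, vol. 18, no. 6, 2010.

[12] A. Munari, "On the value of retransmissions for age of information in random access networks without feedback," arXiv:2205.15077, 2022.

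[13] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[14] T. M. Liggett, *Interacting Particle Systems*. Springer, 1985.

[15] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, vol. 3, no. 3, 1987.

[16] A. C. Barato and U. Seifert, "Cost and precision of Brownian clocks," *Phys. Rev. X*, vol. 6, 041053, 2016.
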